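# On the relation of naive refinement, smart refinement, and noise: exact suboptimality rates for linear-quadratic control

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of an abstract Markov Decision Process (MDP) can be brought back to the original MDP in two ways. Naive refinement copies the abstract policy, while smart refinement looks one step ahead with the true model. Tercan and Ozay proved a better guarantee for smart refinement under approximate bisimulation, found it far better on random MDPs, and attributed the difference to action gaps. We ask whether it is also better on a typical control problem, and we answer this for grid abstractions of linear-quadratic problems with an invariant box. Take $n$ state variables, $m<n$ inputs, cells of side $h$, and no noise. For almost every such system, naive refinement loses $h^{1+m/n+o(1)}$ and smart refinement loses $h^{1+m/(2n-m)+o(1)}$. Using the true model is thus polynomially worse, from all but a vanishing fraction of initial states. We also treat smooth noise of size $h^\beta$ for every $\beta\ne1$. The ranking flips at $\beta=1$, exactly where the grid becomes approximately model-irrelevant, although the action gaps do not depend on the noise.

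## 1 Introduction

State abstraction replaces a large MDP by a small one, whose solution must then be refined into a policy for the original problem. Tercan and Ozay [14] compare two refinements for abstractions built from the bisimulation metric of [7]. The naive refinement plays the optimal action of the current abstract state. The smart refinement uses the true state and the true one-step model, and consults the abstraction only for the value of the next state. Their bound for the smart refinement is smaller by the discount factor. On Garnet MDPs its measured loss is almost thirty times smaller, which they attribute to the action gap phenomenon [6].

Upper bounds cannot rank two policies on a given problem. The bounds of [14] are linear in the size of the cells, as are the value bounds for aggregation in [15, 9] and the rates for the naive refinement of quantized MDPs in [10]. Faster rates are known when values are interpolated [11], or when the action gap grows quickly relative to the error in the $Q$-function [16]. The view of lookahead as a Newton step [1] also favors the smart refinement. In the other direction, lookahead is known to hurt in some search problems [3], and grid interpolation can destroy closed-loop stability [18]. To our knowledge, the actual rates of the two refinements have not been determined even for the linear-quadratic regulator.

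In this paper, we determine these rates for generic systems with fewer inputs than state variables. For cells of side $h$ and noise of size $h^\beta$, the losses are as follows, up to factors $h^{o(1)}$.

| Noise | Model irrelevance of the grid | Naive loss | Smart loss |
|---|---|---|---|
| $0\le\beta<1$ | $\epsilon_P\to0$ | $h^2$ | below every power of $h$ |
| $1<\beta\le\frac{2n}{2n-m}$ | $\epsilon_P=2$ | $h^{1+m/n}$ | $h^{2-\beta(1-m/n)}$ |
| $\beta\ge\frac{2n}{2n-m}$, or none | $\epsilon_P=2$ | $h^{1+m/n}$ | $h^{1+m/(2n-m)}$ |

In the last two rows the smart refinement is polynomially worse. For a noiseless planar system with one input, it loses $h^{4/3}$, against $h^{3/2}$ for the naive refinement. The grid is an $O(h)$-approximate bisimulation abstraction in every row. The reversal occurs in the rows where it fails to be model-irrelevant, which connects the two themes of [14].

The mechanism is a form of the optimizer's curse [13]. A piecewise-constant value function is most optimistic at one corner of each cell, and the smart refinement pays real cost to steer toward such a corner. The naive refinement sees the same error averaged over a cell, so it aims at a flat peak and needs less precision. Diophantine approximation sets the price of each level of precision. We end by showing that a second step of lookahead removes the polynomial disadvantage, and that looking ahead with artificial noise beats both refinements.

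## 2 Preliminaries

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the induced matrix norm, and $\langle t\rangle$ for the distance from a scalar or vector $t$ to the integer lattice.

Fix $1\le m<n$ and $\gamma\in(0,1)$. The MDP has states $\mathcal S=[-1,1)^n$, actions $\mathcal A=[-1,1]^m$, and

$$x^+=Ax+Bu+\sigma\omega,\qquad r(x,u)=1-x^\top R_xx-u^\top R_uu. \tag{1}$$

The matrices $R_x,R_u$ are positive definite and scaled so that $r\in[0,1]$. The coordinates of the noise $\omega$ are independent with a common density $p$. We assume that $p$ is $C^\infty$ on $\mathbb R$, even, log-concave, and supported in $[-\frac12,\frac12]$. An example is $p(t)\propto\exp(-1/(1-4t^2))$.

Let $H\succ0$ solve the discounted Riccati equation of the unconstrained problem, and set

$$G=R_u+\gamma B^\top HB,\qquad K=-\gamma G^{-1}B^\top HA,\qquad F=A+BK.$$

These satisfy $A=(I+\gamma BR_u^{-1}B^\top H)F$, so $F$ is invertible whenever $A$ is.

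**Definition 1.** *The problem is admissible if $\|[A\ \ B]\|<1$ and $\|K\|<1$.*

We assume admissibility throughout. Given the first condition, the second holds whenever $R_u$ is large enough compared with $R_x$. Together they give $\|F\|<1$. The box $\mathcal S$ is invariant for all $\sigma\le\sigma_0:=1-\|[A\ \ B]\|$, and the unconstrained optimal policy $x\mapsto Kx$ is feasible. Hence $V^*(x)$ equals $-x^\top Hx$ plus a constant, and the action gap is

$$V^*(x)-Q^*(x,u)=(u-Kx)^\top G(u-Kx) \tag{2}$$

for every $\sigma$. The loss of a policy is the expected discounted sum of its action gaps, so there are constants $c,C>0$ with

$$c\,|\pi(x)-Kx|^2\le V^*(x)-V^\pi(x)\le C\sup_{x'\in\mathcal S}|\pi(x')-Kx'|^2. \tag{3}$$

Let $1/h$ be an integer. The abstraction $\phi$ sends each state to the center of its grid cell:

$$\phi(x)=x+h\,\mathrm{saw}(x/h),\qquad \mathrm{saw}(t)=\lfloor t\rfloor+\tfrac12-t,$$

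where $\mathrm{saw}$ acts coordinatewise. The set of centers is $\mathcal S_\phi$. As in [14], the abstract MDP averages rewards and transitions uniformly over each cell. Let $\xi$ be uniform on $[-\frac12,\frac12)^n$ and independent of $\omega$. For a function $V$ on $\mathcal S_\phi$, define

$$Q_S^V(x,u)=r(x,u)+\gamma\,\mathbb E\,V(\phi(Ax+Bu+\sigma\omega)),\qquad Q_N^V(z,u)=\mathbb E\,Q_S^V(z+h\xi,u). \tag{4}$$

The abstract optimal value $V_\phi^*$ is the fixed point of the $\gamma$-contraction $V\mapsto\sup_uQ_N^V(\cdot,u)$. The naive and smart refinements are

$$\pi_{\phi,N}(x)\in\arg\max_u Q_N^{V_\phi^*}(\phi(x),u),\qquad \pi_{\phi,S}(x)\in\arg\max_u Q_S^{V_\phi^*}(x,u), \tag{5}$$

where selections are Borel and $\pi_{\phi,N}$ is constant on cells.

**Definition 2** ([7, 14]). *Let $d_{\rm fix}$ be the limit, starting from $d=0$, of the iteration*

$$d(x,x')\leftarrow\sup_u\big[(1-\gamma)|r(x,u)-r(x',u)|+\gamma T_K(d)(\mathrm P(\cdot|x,u),\mathrm P(\cdot|x',u))\big],$$

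*where $T_K(d)$ is the Kantorovich distance. We call $\phi$ an $\epsilon_B$-approximate bisimulation abstraction if its cells have $d_{\rm fix}$-diameter at most $\epsilon_B$. We call it $(\epsilon_R,\epsilon_P)$-model-irrelevant if, for every action, states in the same cell have rewards within $\epsilon_R$ and laws of $\phi(x^+)$ within $\epsilon_P$ in $\ell_1$.*

We let $h\to0$ with $\sigma=\sigma_0h^\beta$, where $\beta\in[0,\infty]$ is fixed and $\beta=\infty$ means $\sigma=0$. Without noise, the smart supremum in (5) need not be attained. Our results for $\beta>1$ therefore allow any selection within $h^2$ of either supremum.

Constants may depend on the problem and on $\beta$, but not on $h$, states, or actions. We write $f=\tilde O(g)$ if $f=O(h^{-\eta}g)$ for every $\eta>0$, and $f=O(h^\infty)$ if $f=O(h^l)$ for every $l$.

**Definition 3.** *A family of policies $\pi$ has loss exponent $\alpha$ if the following hold for every $\eta>0$:*

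- *$\|V^*-V^\pi\|_\infty\le h^{\alpha-\eta}$ for all small $h$;*
- *$V^*(x)-V^\pi(x)\ge h^{\alpha+\eta}$ outside a fraction of $\mathcal S$ that tends to zero.*

## 3 Comparing the Errors Seen by the Two Refinements

This section establishes three lemmas. The first classifies the grid as an abstraction. The second describes the rounding error that each refinement tries to exploit. The third says how far the input must move to exploit it.

**Lemma 1.** *For every $\beta$, $\phi$ is an $O(h)$-approximate bisimulation abstraction. If $\beta<1$, it is $(O(h),O(h^{1-\beta}))$-model-irrelevant. If $\beta>1$, $B\ne0$, and $A$ has no zero entry, then for small $h$ it is not model-irrelevant with any $\epsilon_P<2$.*

Put $s=\sigma/h$. The mean rounding errors in coordinate $i$ are the 1-periodic functions

$$g_i^S(t)=\mathbb E\,\mathrm{saw}(t+s\omega_i),\qquad g_i^N(t)=\mathbb E\,\mathrm{saw}(t+s\omega_i+(A\xi)_i).$$

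For $\bullet\in\{N,S\}$, let $M_i^\bullet=\sup g_i^\bullet\le\frac12$. The shapes of the two peaks are described by

$$\psi_N(\tau)=\tau^2,\qquad \psi_S(\tau)=\min\{\tau,\tau^2/s\},$$

with $\psi_S(\tau)=\tau$ when $s=0$. Both are increasing and satisfy

$$\lambda\psi_\bullet(\tau)\le\psi_\bullet(\lambda\tau)\le\lambda^2\psi_\bullet(\tau)\qquad(\lambda\ge1). \tag{6}$$

**Lemma 2.** *Suppose that $\beta>1$ and $A$ has no zero entry. There are constants $c,\tau_0>0$ and, for all small $h$, points $t_i^\bullet$ such that for both signs $\varepsilon=\pm1$,*

$$M_i^\bullet-\varepsilon g_i^\bullet(t)\ge c\,\psi_\bullet(\langle t-\varepsilon t_i^\bullet\rangle)\qquad\text{for all }t, \tag{7}$$

$$M_i^\bullet-\varepsilon g_i^\bullet(\varepsilon(t_i^\bullet+\tau))=\tilde O(\psi_\bullet(\tau))\qquad\text{uniformly for }0<\tau\le\tau_0. \tag{8}$$

Set $\nu=(n-m)/m$, and let $e_1$ be the first coordinate vector.

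**Definition 4.** *A matrix $L\in\mathbb R^{n\times l}$ is filling if for every $\mu>\max\{0,(n-l)/l\}$ there is a constant $C$ with the following property: for all $t\in\mathbb R^n$ and $\delta\in(0,1)$, some $v\in\mathbb R^l$ satisfies $|v|\le C\delta^{-\mu}$ and $\langle Lv-t\rangle\le\delta$. The pair $(A,B)$ is generic if:*

- *(G1) $A$ is invertible and has no zero entry;*
- *(G2) $B$ and $[AB\ \ B]$ are filling;*
- *(G3) for every integer $j\ge1$, every $\mu\in(0,\nu)$, and all sufficiently small $\delta$, no $v$ satisfies both $|v|\le\delta^{-\mu}$ and $\langle jAe_1+Bv\rangle\le\delta$.*

**Lemma 3.** *Lebesgue-almost every pair $(A,B)$ is generic.*

Lemma 3 is classical in substance. It combines the Borel–Cantelli lemma with a transference argument [4], and closely related estimates are known as ergodization times of linear flows [2]. We include a short proof.

**Proof of Lemma 1** Let $L_r$ be the Lipschitz constant of $r$ in $x$. Suppose that $d(x,x')\le L_r|x-x'|$. Coupling the two transitions through the same noise bounds the next iterate by $(1-\gamma+\gamma\|A\|)L_r|x-x'|$. By induction, $d_{\rm fix}(x,x')\le L_r|x-x'|$, which gives the first claim.

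When $\sigma>0$, the transition densities from two states of one cell differ by at most $n\|p'\|_{L^1}h/\sigma$ in $L^1$. This gives the second claim.

For the third claim, take a center $z$ and a nonzero row $i$ of $B$. For small $h$, some $u\in\mathcal A$ has $(Az+Bu)_i\in h\mathbb Z$. Since $\sigma=o(h)$ and $A_{i1}\ne0$, the successors of the two states $z\pm\frac h4e_1$ lie on opposite sides of this grid hyperplane. Their abstract successor laws have disjoint supports. □

**Proof of Lemma 2** First let $\bullet=S$ and $s=0$. Take $t_i^S=0$. The left side of (7) equals $t-\lfloor t\rfloor$ for $\varepsilon=1$ and $1-(t-\lfloor t\rfloor)$ for $\varepsilon=-1$. Both claims follow.

In the other cases, drop the indices and write $g(t)=\mathbb E\,\mathrm{saw}(t+Y)$. Convolution preserves log-concavity, so $Y$ has a continuous, even, log-concave density $f$. It is supported in $[-\frac a2,\frac a2]$, with $a=s$ for $S$ and $a=s+\|A\|$ for $N$. For small $h$ we have $a\le a_0$, where $a_0<1$ is a constant. For $|t|\le\frac12$,

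$$g(t)=\tfrac12-\Pr(Y<-t)-t=\int_0^t(f-1).$$

Thus $g$ is odd, and it suffices to treat $\varepsilon=1$.

Since $f(0)\ge1/a_0>1$, there is $t_*\in(0,a/2)$ with $f(t_*)=1$. This is the required point $t_i^\bullet$. Let $\lambda=\log f(0)/t_*\ge2\log(1/a_0)/a$. Concavity of $\log f$ gives

$$f(t)\ge e^{\lambda(t_*-t)}\ \text{ on }[0,t_*],\qquad f(t)\le e^{-\lambda(t-t_*)}\ \text{ on }[t_*,\infty).$$

Hence, on $[0,\frac12]$, the derivative $g'=f-1$ has the sign of $t_*-t$ and magnitude at least $c\min\{1,|t-t_*|/a\}$. As $g(0)=g(\frac12)=0$, the function $g$ is nonnegative on $[0,\frac12]$ and nonpositive on $[-\frac12,0]$, and $M=g(t_*)$. Integrating the bound on $g'$ proves (7) on $[0,\frac12]$. On $[-\frac12,0]$, it follows from $M-g(t)\ge g(a/2)\ge(1-a_0)/2$.

For $0<\tau\le\tau_0:=(1-a_0)/2$,

$$M-g(t_*+\tau)=\int_{t_*}^{t_*+\tau}(1-f)\le\min\{\tau,\Lambda\tau^2\},$$

where $\Lambda$ is the Lipschitz constant of $f$ on $[t_*,\infty)$. For $N$, the density $f$ has uniform densities of widths $|A_{i1}|$ and $|A_{i2}|$ as convolution factors, so $\Lambda\le1/|A_{i1}A_{i2}|$.

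For $S$, we have $f(t)=p(t/s)/s$, and $p\le s$ on the half-line $[t_*/s,\infty)$. The Landau–Kolmogorov inequality on a half-line [5] states that, for every $l\ge2$,

$$\sup|p'|\le C_l(\sup|p|)^{1-1/l}(\sup|p^{(l)}|)^{1/l}.$$

Therefore $\Lambda=O(s^{-1-1/l})$ for every $l$. Since $s=\sigma_0h^{\beta-1}$, this means $\Lambda=\tilde O(1/s)$, which proves (8). □

**Proof of Lemma 3** Condition (G1) holds almost everywhere. For (G2), we first show that almost every $L\in\mathbb R^{n\times l}$ is filling. If $l\ge n$, almost every $L$ is onto, which suffices.

Let $l<n$ and fix a rational $\mu>(n-l)/l$. For $k\in\mathbb Z^n\setminus\{0\}$, the matrices in a fixed bounded set with $|L^\top k|\le|k|^{-\mu}$ have measure $O(|k|^{-(1+\mu)l})$. This is summable over $k$, and almost every $L$ has $L^\top k\ne0$ for all $k\neq 0$. By Borel–Cantelli, almost every $L$ admits $c>0$ with $|L^\top k|\ge c|k|^{-\mu}$ for all $k\ne0$.

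Khinchin's flatness theorem (see [8]) provides a constant $f_n$ with the following property. If a convex body in $\mathbb R^n$ contains no integer point, then for some $k\in\mathbb Z^n\setminus\{0\}$ the function $y\mapsto k^\top y$ varies by at most $f_n$ on it. On the body $\{Lv-t+w:|v|\le\rho,\ |w|\le\delta\}$, this variation is at least

$$2c\rho|k|^{-\mu}+2\delta|k|.$$

Take $\rho=c^{-1}f_n^{1+\mu}\delta^{-\mu}$. The second term is at least $2f_n$ if $|k|\ge f_n/\delta$, and the first is at least $2f_n$ otherwise. So the body contains an integer point. Since $\mu$ was arbitrary, almost every $L$ is filling.

This applies directly to $B$. When $B$ has full column rank, the linear map $A\mapsto AB$ is onto $\mathbb R^{n\times m}$. By Fubini's theorem, $[AB\ \ B]$ is also filling for almost every pair.

For (G3), fix $B$, $j$, and a rational $\mu\in(0,\nu)$. For $\rho\ge\delta$, the set $\{w-Bv:|v|\le\rho,\ |w|\le\delta\}$ has volume $O(\rho^m\delta^{n-m})$. A violation at some $\delta\in(2^{-i-1},2^{-i}]$ therefore places $jAe_1$ in a subset of the torus $\mathbb R^n/\mathbb Z^n$ of measure $O(2^{-i(n-m-\mu m)})$. These measures are summable in $i$, and multiplication by $j$ preserves measure on the torus. Borel–Cantelli and Fubini complete the proof. □

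## 4 Suboptimality Rates for Abstract Policy Refinement

The known guarantees for the two refinements are the following.

**Theorem 1** ([14]). *For an $\epsilon_B$-approximate bisimulation abstraction of a finite MDP with rewards in $[0,1]$,*

$$\|V^*-V^{\pi_{\phi,N}}\|_\infty\le\frac{2\epsilon_B}{(1-\gamma)^3},\qquad \|V^*-V^{\pi_{\phi,S}}\|_\infty\le\frac{2\gamma\epsilon_B}{(1-\gamma)^3}.$$

For a grid, both bounds are of order $h$. Our main result gives the true orders when the noise is smaller than a cell.

**Theorem 2.** *Let $(A,B)$ be generic and $1<\beta\le\infty$. Then $\pi_{\phi,N}$ and $\pi_{\phi,S}$ have loss exponents*

$$\alpha_N=1+\frac mn,\qquad \alpha_S=\max\Big\{1+\frac m{2n-m},\ 2-\beta\Big(1-\frac mn\Big)\Big\}.$$

*In particular, $\alpha_S<\alpha_N$. From all but a vanishing fraction of initial states, the smart loss exceeds the largest naive loss by a factor $h^{-(\alpha_N-\alpha_S)+o(1)}$.*

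Genericity does not involve the rewards, the discount factor, or the noise. When the noise is larger than a cell, the ranking is the opposite.

**Theorem 3.** *Let $K\ne0$, as holds for generic pairs, and let $0\le\beta<1$. Then $\pi_{\phi,N}$ has loss exponent $2$, and $\|V^*-V^{\pi_{\phi,S}}\|_\infty=O(h^\infty)$.*

The reversal also occurs in finite MDPs, where Theorem 1 applies as stated. Let $\phi'$ round to the centers of the grid of side $h^3$. Let $\mathrm M_h$ have states $\phi'(\mathcal S)$, actions $\mathcal A\cap h^3\mathbb Z^m$, reward $r$, and transitions $x^+=\phi'(Ax+Bu)$.

**Corollary 1.** *Let $(A,B)$ be generic. Then $\phi$ is an $O(h)$-approximate bisimulation abstraction of $\mathrm M_h$. Its naive and smart refinements in $\mathrm M_h$ have loss exponents $1+\frac mn$ and $1+\frac m{2n-m}$, respectively.*

To prove Theorem 2, we balance two costs. Landing within $\delta$ cell widths of a peak costs about $h^2\delta^{-2\nu}$ in action gap. Missing the peak by that much forgoes about $h\psi_\bullet(\delta)$ in apparent value. Accordingly, define $\delta_\bullet$ and $\ell_\bullet$ by

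$$\ell_\bullet=h^2\delta_\bullet^{-2\nu}=h\,\psi_\bullet(\delta_\bullet). \tag{9}$$

Solving gives $\delta_N=h^{1/(2\nu+2)}$ and $\delta_S=\max\{h^{1/(2\nu+1)},\sigma^{1/(2\nu+2)}\}$. Hence $\ell_\bullet=\Theta(h^{\alpha_\bullet})$, and

$$h\le\delta_S\le\delta_N,\qquad h^2\le\ell_N\le\ell_S.$$

The usual estimate $V_\phi^*-V^*=O(h)$ is too coarse at these scales. We need to identify the first-order error and show that it varies slowly. Define

$$q(x)=\gamma\nabla V^*(Fx)=-2\gamma HFx,\qquad W(x)=\sum_{t\ge0}\gamma^t\sum_{i=1}^nM_i^N|q_i(F^tx)|,\qquad \tilde V=V^*+hW.$$

Since $\|F\|<1$, the function $W$ is bounded and Lipschitz on $\mathcal S$, uniformly in $h$. Let $\varepsilon_i(x)$ be the sign of $q_i(x)$, taken to be $1$ at zero, and set

$$D_\bullet(x,y)=\sum_{i=1}^n|q_i(x)|\big(M_i^\bullet-\varepsilon_i(x)g_i^\bullet(y_i/h)\big).$$

By (7), $D_\bullet\ge0$. Below, $x$ ranges over all states when $\bullet=S$ and over cell centers when $\bullet=N$.

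**Lemma 4.** *Under the hypotheses of Theorem 2, $V_\phi^*=\tilde V+\tilde O(\ell_N)$ on $\mathcal S_\phi$. Moreover, the action $u=\pi_{\phi,\bullet}(x)$ satisfies*

$$|u-Kx|^2+hD_\bullet(x,Ax+Bu)=\tilde O(\ell_\bullet). \tag{10}$$

**Proof of Lemma 4** For any $u\in\mathcal A$, write $v=u-Kx$, $y=Ax+Bu=Fx+Bv$, and $y'=y+\sigma\omega$. Since $\sigma\le h$, we have $|y'-Fx|=O(|v|+h)$. Expanding $V^*$ around $y'$, and using that $\nabla V^*$ and $W$ are Lipschitz, gives

$$\tilde V(\phi(y'))=V^*(y')+h\nabla V^*(Fx)^\top\mathrm{saw}(y'/h)+hW(Fx)+O(h|v|+h^2).$$

Substituting into (4) and using (2), we obtain for $\bullet=S$

$$Q_\bullet^{\tilde V}(x,u)=V^*(x)-v^\top Gv+h\sum_iq_i(x)g_i^\bullet(y_i/h)+\gamma hW(Fx)+O(h|v|+h^2). \tag{11}$$

Now let $x$ be a center, replace it by $x+h\xi$, and average. As $\mathbb E\xi=0$, the first two terms change by $O(h^2)$. The quantities $q(x)$ and $W(Fx)$ change by $O(h)$, and $\mathbb E\,g_i^S(y_i/h+(A\xi)_i)=g_i^N(y_i/h)$. So (11) also holds for $\bullet=N$.

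Define

$$U_\bullet(x)=V^*(x)+h\sum_iM_i^\bullet|q_i(x)|+\gamma hW(Fx).$$

The definition of $W$ gives $U_N=\tilde V$. Since $G\succ0$, Young's inequality absorbs the term $O(h|v|)$ in (11), and

$$c|v|^2+hD_\bullet(x,y)-Ch^2\ \le\ U_\bullet(x)-Q_\bullet^{\tilde V}(x,u)\ \le\ C|v|^2+hD_\bullet(x,y)+Ch^2. \tag{12}$$

Next, we construct an action that nearly attains $U_\bullet(x)$. Write $\delta=\delta_\bullet$. Let $v'$ be a shortest vector for which $Fx/h+Bv'$ lies within $\delta/2$, modulo $\mathbb Z^n$, of the point with coordinates $\varepsilon_i(x)(t_i^\bullet+2\delta)$. By (G2), $|v'|=\tilde O(\delta^{-\nu})$.

Take $u=Kx+hv'$. Then $|v|^2=\tilde O(\ell_\bullet)$ by (9). In particular, $u\in\mathcal A$ for small $h$, because $\|K\|<1$. Also, $y_i/h\equiv\varepsilon_i(x)(t_i^\bullet+\tau_i)$ modulo $1$, with $\tau_i\in[\delta,3\delta]$. By (6), (8), and (9), $hD_\bullet(x,y)=\tilde O(\ell_\bullet)$. Using this action in the upper bound of (12), and the lower bound of (12) for all actions, we get

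$$\sup_uQ_\bullet^{\tilde V}(x,u)=U_\bullet(x)+\tilde O(\ell_\bullet). \tag{13}$$

For $\bullet=N$, this says that the abstract Bellman operator moves $\tilde V$ by $\tilde O(\ell_N)$. The operator is a $\gamma$-contraction, which proves the first claim.

Consequently, $Q_\bullet^{V_\phi^*}-Q_\bullet^{\tilde V}=\tilde O(\ell_N)$. Since $h^2\le\ell_N\le\ell_\bullet$, Equation (13) shows that $u=\pi_{\phi,\bullet}(x)$ satisfies $U_\bullet(x)-Q_\bullet^{\tilde V}(x,u)=\tilde O(\ell_\bullet)$. The lower bound in (12) now gives (10). □

**Proof of Theorem 2** For the upper bounds, combine (10) with (3). For the naive refinement, passing from a center to another state of its cell changes $Kx$ by at most $h$, which adds only $O(h^2)$.

For the lower bounds, we show that few states can reach a peak cheaply. Fix $\bullet$ and write $\delta=\delta_\bullet$. Fix also $\kappa>0$, an integer $J\ge1$, and $0<\mu'<\mu<\nu$. Put

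$$\delta'=\delta^{\mu'/\mu},\qquad\rho=\delta^{-\mu'}=(\delta')^{-\mu},\qquad\Omega=\{x\in\mathcal S:\min_i|q_i(x)|\ge\kappa\},$$

and let $\theta(x)$ have coordinates $\varepsilon_i(x)t_i^\bullet$.

Let $x\in\Omega$ and $u=\pi_{\phi,\bullet}(x)$, with $x$ a center if $\bullet=N$. By (7), (9), and (10),

$$\psi_\bullet\big(\langle(Ax+Bu)/h-\theta(x)\rangle\big)=\tilde O(\psi_\bullet(\delta)).$$

By (6), the distance on the left is $\tilde O(\delta)$. The ratio $\delta'/\delta$ grows like a positive power of $1/h$, so for small $h$

$$\langle(Ax+Bu)/h-\theta(x)\rangle\le\delta'/2. \tag{14}$$

Let $E$ be the set of all $x\in\Omega$ for which some $u\in\mathbb R^m$ satisfies both (14) and $|u-Kx|\le h\rho/3$. This set is relatively closed in $\Omega$. Suppose that $x$ and $x'=x+jhe_1$ both belong to $E$, with $1\le j\le J$ and with witnesses $u,u'$. For small $h$, the vectors $q(x)$ and $q(x')$ have the same signs, so $\theta(x)=\theta(x')$. Subtracting the two instances of (14) gives

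$$\Big\langle jAe_1+B\,\frac{u'-u}h\Big\rangle\le\delta',\qquad\Big|\frac{u'-u}h\Big|\le\frac{2\rho}3+J\le(\delta')^{-\mu}.$$

For small $h$, this contradicts (G3).

The translates $E+jhe_1$, $0\le j<J$, are therefore disjoint. They lie in a box that is longer than $\mathcal S$ by at most $Jh$ in one direction. Hence $E$ contains at most a fraction $1/J+h$ of the states, and at most the same fraction of the centers. By (G1), $HF$ is invertible, so the complement of $\Omega$ lies in $n$ slabs of width $O(\kappa)$. It contains a fraction $O(\kappa+h)$ of the states and of the centers.

On $\Omega\setminus E$, the chosen action satisfies (14), so it must have $|u-Kx|>h\rho/3$. For the naive refinement this holds at centers, and it gives $|u-Kx|\ge h\rho/4$ throughout their cells. By (3), the loss at all these states is at least

$$c\,h^2\rho^2=c\,\ell_\bullet\,\delta^{2(\nu-\mu')}.$$

Given $\eta>0$, choose $\mu'$ so close to $\nu$ that this exceeds $h^{\alpha_\bullet+\eta}$ for small $h$. The fraction of states with smaller loss then has upper limit at most $1/J+O(\kappa)$. Letting $J\to\infty$ and $\kappa\to0$ finishes the proof. □

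The next proof uses the Poisson summation argument behind Sheppard's corrections in quantization theory [17]. The gain from one exact smoothing step is analogous to Sloan's iteration for integral equations [12].

**Proof of Theorem 3** Fix $y=Ax+Bu$, and let $f$ be the density of $y+\sigma\omega+h\xi$. For each center $z$ of the infinite grid, $\Pr(\phi(y+\sigma\omega)=z)=h^nf(z)$. Viewing $V^*$ as a polynomial on $\mathbb R^n$, Poisson summation gives

$$\mathbb E\,V^*(\phi(y+\sigma\omega))=h^n\sum_zV^*(z)f(z)=\sum_{k\in\mathbb Z^n}(-1)^{k_1+\dots+k_n}\,\widehat{V^*f}(k/h).$$

The term $k=0$ equals $\mathbb E\,V^*(y+\sigma\omega)-h^2\operatorname{tr}(H)/12$. The derivatives of $V^*f$ of order $l$ have $L^1$ norm $O(\sigma^{-l})$, so the term $k\ne0$ is $O((h/(\sigma|k|))^l)$. For every $l>n$, these terms sum to $O(h^{(1-\beta)l})$.

It follows that $Q_S^{V^*}=Q^*+b_h+O(h^\infty)$, where $b_h$ does not depend on the state or action. Since $Q^*$ is a quadratic polynomial, averaging over a cell gives $Q_N^{V^*}=Q^*+b_h'+O(h^\infty)$ with another such constant. By contraction,

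$$V_\phi^*=V^*+b_h'/(1-\gamma)+O(h^\infty)\quad\text{on }\mathcal S_\phi.$$

Both objectives in (5) therefore equal $Q^*$ up to a constant and an error $O(h^\infty)$. By (2),

$$\pi_{\phi,S}(x)=Kx+O(h^\infty),\qquad\pi_{\phi,N}(x)=K\phi(x)+O(h^\infty).$$

Finally, $|K(\phi(x)-x)|\le h$ everywhere. Since $K\ne0$, this quantity is at least $h^{1+\eta}$ outside a fraction $O(h^\eta)$ of each cell. Both claims follow from (3). □

**Proof of Corollary 1** For small $h$ we have $\|A\|h+h^3\le h$. Two trajectories of $\mathrm M_h$ that start in one cell and use the same actions thus stay within distance $h$. This gives the bisimulation claim.

Since $\phi\circ\phi'=\phi$, the function $Q_S^{\tilde V}$ is the same in $\mathrm M_h$ as in (4) with $\sigma=0$. In $Q_N^{\tilde V}$, the point $x=z+h\xi$ is replaced by $\phi'(x)$. This changes the next cell only if a coordinate of $(Ax+Bu)/h$ is within $h^2$ of an integer. That event has probability $O(h^2)$, because each $(A\xi)_i$ has a bounded density. So $Q_N^{\tilde V}$ changes by $O(h^2)$, and (12) remains valid.

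Rounding the action constructed in Lemma 4 to $h^3\mathbb Z^m$ moves $y/h$ by at most $h^2\le\delta/2$. This keeps every $\tau_i$ in $[\delta,3\delta]$. Hence (13) and Lemma 4 hold for $\mathrm M_h$.

Telescoping (2) shows that the value of any policy in $\mathrm M_h$ is

$$V^*(x_0)-\sum_{t\ge0}\gamma^t(u_t-Kx_t)^\top G(u_t-Kx_t)+O(h^3).$$

Rounding the policy $Kx$ shows that the optimal value is $V^*+O(h^3)$. So (3) holds up to an error $O(h^3)$, which is negligible because both exponents are below $2$. Translation by $he_1$ preserves the fine grid, so the counting argument of Theorem 2 applies to the states of $\mathrm M_h$. □

**Remark 1.** *Without noise, both exponents tend to $1$ as $n/m\to\infty$. The linear dependence on the cell size in Theorem 1 therefore cannot be replaced by a higher power valid in all dimensions, even for quadratic action gaps.*

**Remark 2.** *The aggregation scheme of [15, 9] maximizes before averaging, using the operator $V\mapsto\mathbb E\sup_uQ_S^V(\cdot+h\xi,u)$. This does not help the smart refinement. If $W$ is defined with $M_i^S$ in place of $M_i^N$, then $U_S=\tilde V$, and (13) places the fixed point of this operator within $\tilde O(\ell_S)$ of $\tilde V$. Equation (10) for $S$, and hence the exponent $\alpha_S$, follow as before.*

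### 4.1 Remedies and Discussion

We give two ways to repair the smart refinement when $\sigma=0$. Both use the same abstract value $V_\phi^*$.

The first is to look further ahead. For a fixed depth $T$, let $\pi_{\phi,T}(x)$ be the first action of a sequence that maximizes, to within $h^2$,

$$\sum_{t<T}\gamma^tr(x_t,u_t)+\gamma^TV_\phi^*(\phi(x_T)),\qquad x_0=x. \tag{15}$$

Depth one is the smart refinement. The second is to look one step ahead with noise that the system does not have, in the spirit of dithering [17]:

$$\pi_{\phi,D}(x)\in\arg\max_u\ r(x,u)+\gamma\,\mathbb E\,V_\phi^*(\phi(Ax+Bu+\sigma_0\omega)).$$

**Theorem 4.** *Let $(A,B)$ be generic and $\sigma=0$. For every fixed $T\ge2$,*

$$\|V^*-V^{\pi_{\phi,T}}\|_\infty=\tilde O(h^{1+m/n}), \tag{16}$$

*and*

$$\|V^*-V^{\pi_{\phi,D}}\|_\infty=O(h^2). \tag{17}$$

**Proof of Equation (16)** Write $v_t=u_t-Kx_t$ and $\bar x=F^{T-1}x$. Then $|x_T-F\bar x|=O(\sum_t|v_t|)$. Telescope (2), replace $V_\phi^*$ by $\tilde V$ using Lemma 4, and expand as in (11). The objective (15) becomes

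$$U_T(x)-\sum_{t<T}\gamma^tv_t^\top Gv_t-\gamma^{T-1}hD_S(\bar x,x_T)+O\Big(h\sum_t|v_t|\Big)+\tilde O(\ell_N),$$

where $U_T(x)$ does not depend on the actions.

Take the inputs $u_t=KF^tx$ and add $hv'$ and $hv''$ to the last two. This gives $x_T=F^Tx+h(ABv'+Bv'')$. Let $\delta=h^{m/n}$. Since $[AB\ \ B]$ is filling, the construction in Lemma 4 yields $hD_S(\bar x,x_T)=O(h\delta)=O(\ell_N)$, with

$$\sum_t|v_t|^2=\tilde O\big(h^2\delta^{-\max\{0,(n-2m)/m\}}\big)=\tilde O\big(h^{\min\{2,\,1+2m/n\}}\big)=\tilde O(\ell_N).$$

These inputs are feasible for small $h$, so the supremum of (15) is at least $U_T(x)-\tilde O(\ell_N)$. Since $D_S\ge0$, Young's inequality shows that every sequence within $h^2$ of the supremum has $|v_0|^2=\tilde O(\ell_N)$. Now apply (3). □

**Proof of Equation (17)** By Lemma 4, $\mathcal E=V_\phi^*\circ\phi-V^*$ is $O(h)$ on $\mathcal S$. Shifting the density of $\sigma_0\omega$ by $w$ changes it by $O(|w|)$ in $L^1$. Hence $u\mapsto\mathbb E\,\mathcal E(Ax+Bu+\sigma_0\omega)$ is $O(h)$-Lipschitz.

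Averaging the quadratic $V^*$ over the noise changes it only by a constant. The dithered objective is therefore $Q^*(x,u)$ plus an $O(h)$-Lipschitz function of $u$. Comparing its maximizer with $Kx$ gives $v^\top Gv\le Ch|v|$ for $v=\pi_{\phi,D}(x)-Kx$. So $|v|=O(h)$, and (3) gives the claim. □

Counting the naive refinement as depth zero, Theorems 2 and 4 show that depth one is polynomially worse than every other fixed depth. They also show that one step with a deliberately wrong model is polynomially better than either refinement.

Finally, action gaps alone cannot decide which refinement is better. Theorems 2 and 3 apply to problems with the same optimal policy, the same grid, and the same gap (2) at every state and action, yet they rank the refinements in opposite orders. What differs is whether one transition averages the rounding error over many cells. In the Garnet experiments of [14], each transition spreads over 12 of 30 states. This suggests that they resemble the regime of Theorem 3, though our results do not cover that model.

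## 5 Conclusions

We determined the suboptimality rates of the naive and smart refinements for grid abstractions of generic admissible linear-quadratic problems with fewer inputs than state variables. When the noise is polynomially smaller than a cell, the grid is a bisimulation abstraction that is not model-irrelevant, and the smart refinement is polynomially worse. When the noise is polynomially larger than a cell, the grid is approximately model-irrelevant, and the smart refinement is better by more than any power of the cell size. The critical case $\beta=1$, the exact exponents at depths $T\ge2$, and the extension to unstable or nonlinear dynamics remain open.
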